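# An I.I.D. Coupling for Few-shot Hypothesis Adaptation with Dependent Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2023) proved that unlabeled data remain useful for *few-shot hypothesis adaptation* (FHA) when they are dependent, provided that their log-coefficient is below $1/2$. However, the known proofs go through the concentration theory of Dobrushin systems, followed by a Gaussian comparison or a multiscale argument for the dependent sample. In this paper, we give a shorter proof that needs neither. We construct an *exactly independent* sample of the same size whose empirical error, averaged conditionally on the dependent data, is a fixed multiple of the empirical error of those data. The construction uses one martingale and one covariance bound. Jensen's inequality then reduces the theorem to the textbook bound for independent data. The full statement is recovered, including the constants in the number of labeled data.

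## 1. Introduction

Labels in a new domain are often expensive, while a classifier trained on a related domain is easy to obtain. *Few-shot hypothesis adaptation* (FHA) asks for a target-domain classifier given such a source classifier and a handful of target labels. One approach is to generate unlabeled data and appeal to *semi-supervised learning* (SSL) (Chi et al., 2021; Balcan & Blum, 2010). Generated data need not be independent, so Dong et al. (2023, Theorem 1) extended the SSL guarantee to unlabeled samples whose log-coefficient is less than $1/2$.

However, their proof is short only because it imports two substantial results on dependent data: a concentration inequality under Dobrushin's condition, and the Gaussian complexity theorem of Dagan et al. (2019). The recent work of Chen et al. (2026) offers a second route and a stronger uniform convergence theorem. It redevelops the multiscale argument of VC theory for dependent samples.

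In this paper, we remove the dependency before any hypothesis class appears. Let $X=(X_1,\dots,X_m)$ be the unlabeled data, with common marginal $\mu$ and empirical measure $\hat\mu_X$. We couple $X$ with an *independent and identically distributed* (i.i.d.) sample $\tilde X\sim\mu^{\otimes m}$ such that

$$
\hat\mu_X-\mu=B\;\mathbb E\big[\hat\mu_{\tilde X}-\mu\,\big|\,X\big],\qquad B=5e^4. \tag{1}
$$

This is an identity between measures, so it holds for all hypotheses at once. Uniform convergence therefore passes from $\tilde X$ to $X$ by Jensen's inequality.

To obtain Eq. (1), we reveal the data one at a time and split $m(\hat\mu_X-\mu)$ into martingale increments $\Delta_j$. Weak dependency gives $\Delta_j\ge-B\mu$. Hence $\mu+\Delta_j/B$ is a probability measure, and we draw $\tilde X_j$ from it. The complete proof is in Appendix A and quotes no result about dependent data.

## 2. Preliminary and Related Works

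**Problem Setting.** Let $\mu$ be the target marginal on $\mathcal X\subset\mathbb R^n$, let $\mathcal H$ be a class of binary classifiers, and let $f^*$ be the target classifier. Write $err(h)=\mu\{h\ne f^*\}$. A *compatibility* is a function $\chi:\mathcal H\times\mathcal X\to[0,1]$. We put $\chi_h=\chi(h,\cdot)$, $\chi(\mathcal H)=\{\chi_h:h\in\mathcal H\}$, and

$$
\chi(h,\mu)=\int\chi_h\,d\mu,\qquad \hat\chi(h,X)=\int\chi_h\,d\hat\mu_X,\qquad \hat\mu_X=\frac1m\sum_{i=1}^m\delta_{X_i}.
$$

For real-valued $\chi$, the VC dimension of $\chi(\mathcal H)$ means that of its subgraphs. Let $\mathcal H_{\mu,\chi}(\tau)=\{h\in\mathcal H:\chi(h,\mu)>1-\tau\}$. For $\mathcal G\subseteq\mathcal H$, let $\mathcal G[k,\mu]$ be the expected number of labelings that $\mathcal G$ induces on $k$ i.i.d. points from $\mu$. As is customary in VC theory, suprema and events defined through hypothesis classes are assumed measurable.

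**Problem 1 (SSL with dependent unlabeled data).** *The learner receives $m_{\rm l}$ i.i.d. points from $\mu$ labeled by $f^*$, and $m_{\rm u}$ possibly dependent unlabeled points, each with law $\mu$. It must return $\hat h\in\mathcal H$ such that $err(\hat h)\le\epsilon$ with probability at least $1-\delta$.*

**Learning from Dependent Data.** Balcan & Blum (2010) solved Problem 1 for independent data. They use the unlabeled data to discard incompatible hypotheses, and the labeled data to choose among the rest. Dong et al. (2023) keep this outline, and so do we. The difficulty is uniform convergence on the unlabeled sample. Dagan et al. (2019) established it for log-coefficient below $1/2$. For binary classes, Chen et al. (2026) obtained the optimal rate under the weaker assumption that the total-variation Dobrushin coefficient is below $1$.

**Couplings and Influence Matrices.** Bounding correlations by the sum of the powers of an influence matrix is classical (Dobrushin, 1970; Föllmer, 1982), and Külske (2003) combined such bounds with a Doob martingale. Our Lemma 1 is a bound of this kind for log-influences. A tilting computation related to its proof appears in Lemma 6.2 of arXiv:2612.46366.

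Eq. (1) is a martingale coupling in the sense of Strassen (1965). Establishing convex domination one increment at a time is also a known device; see, e.g., Davis & Power (2026, Theorem 19). In learning theory, Haghtalab et al. (2021) embed an adaptive sample with bounded conditional densities into a larger i.i.d. sample. Our coupling instead keeps the sample size and reproduces the centered empirical measure in conditional mean.

## 3. Theoretical Analysis Regarding Dependent Unlabeled Data

**Dependency Measure.** As in Dong et al. (2023), $X$ has an everywhere positive probability mass function or density $p$ on $\mathcal X^m$. Integrals of densities are taken against the corresponding reference measure.

**Definition 1 (Log-influence and log-coefficient; Dagan et al., 2019).** *For a positive density $g$ and two coordinates $i\ne j$, let*

$$
I_{ij}(g)=\frac14\sup\ \ln\frac{g(x_i,x_j,w)\,g(x_i',x_j',w)}{g(x_i',x_j,w)\,g(x_i,x_j',w)},
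$$

*where the supremum is over $x_i,x_i',x_j,x_j'$ and the values $w$ of the other coordinates. Let $J$ be the symmetric matrix with $J_{ij}=I_{ij}(p)$ and zero diagonal. The log-coefficient of $X$ is $\alpha=\max_i\sum_jJ_{ij}$.*

**Sample Complexity Analysis.** The result to be proved is the following.

**Theorem 1 (Dong et al., 2023).** *There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $d={\rm VCdim}(\chi(\mathcal H))<\infty$. Suppose that $f^*\in\mathcal H$, $\chi(f^*,\mu)=1-t$, $\alpha<1/2$, and*

$$
m_{\rm u}\ge C\max\left\{\frac{\ln(2/\delta)}{(1-\alpha)\epsilon^2},\ \frac{d}{(1-2\alpha)\epsilon^2}\right\}, \tag{2}
$$

$$
m_{\rm l}\ge\frac2\epsilon\left[\ln\big(2\,\mathcal H_{\mu,\chi}(t+2\epsilon)[2m_{\rm l},\mu]\big)+\ln\frac4\delta\right]. \tag{3}
$$

*Let $\mathcal H_0$ consist of the hypotheses that make no error on the labeled data. Then, with probability at least $1-\delta$, every $\hat h\in\arg\max_{h\in\mathcal H_0}\hat\chi(h,X)$ satisfies $err(\hat h)\le\epsilon$.*

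Appendix A proves Theorem 1 even with the factors $1-\alpha$ and $1-2\alpha$ deleted from Eq. (2). This improvement can also be deduced from Chen et al. (2026). Our contribution is the coupling and the proof that it gives.

## 4. I.I.D. Coupling for Dependent Unlabeled Data

The construction has two steps: decomposing the empirical measure, and resampling from the increments.

### 4.1. Martingale Decomposition

Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$ and let $\mu_{i|j}$ be the conditional law of $X_i$ given $\mathcal F_j$. Thus $\mu_{i|0}=\mu$, and $\mu_{i|j}=\delta_{X_i}$ for $i\le j$. Define the signed measures

$$
\Delta_j=\sum_{i=1}^m(\mu_{i|j}-\mu_{i|j-1})=\delta_{X_j}-\mu_{j|j-1}+\sum_{i>j}(\mu_{i|j}-\mu_{i|j-1}). \tag{4}
$$

Each $\Delta_j$ is $\mathcal F_j$-measurable and has total mass zero. The tower property and telescoping give

$$
\mathbb E[\Delta_j\mid\mathcal F_{j-1}]=0,\qquad \sum_{j=1}^m\Delta_j=m(\hat\mu_X-\mu). \tag{5}
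$$

### 4.2. Resampling from the Increments

Given $X$, draw $\tilde X_1,\dots,\tilde X_m$ independently, with

$$
\tilde X_j\sim\pi_j:=\mu+\Delta_j/B. \tag{6}
$$

The first identity in Eq. (5) makes $\tilde X$ i.i.d., and the second gives Eq. (1). The bound on the log-coefficient is needed only to check that $\pi_j\ge0$. Lemma 2 verifies all three points.

## 5. Comparison with Existing Proofs

**The Gaussian Complexity Route.** Dagan et al. (2019) symmetrize with a second dependent sample. The resulting signs are dependent, and are shown to satisfy Dobrushin's condition with coefficient at most $2\alpha$. Dobrushin concentration makes them subgaussian, and the majorizing measure theorem (Talagrand, 1987) compares them with Gaussians. Dong et al. (2023) then apply the classical VC bound and use Dobrushin concentration a second time.

The Gaussian comparison now has a short derivation (Song & Talagrand, 2026), and for VC classes it could be replaced by chaining. Either change leaves the analysis of the dependent signs and the concentration theorem in place.

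**The Single-site Dynamics Route.** Chen et al. (2026) solve the Poisson equation of the single-site Markov chain. From it they derive a Bernstein-type inequality for counts and an exponential moment bound for rare disagreements. They combine these with packing bounds in a recursion over scales.

**The Coupling Route.** Our treatment of the dependency consists of Lemmas 1 and 2, which are proved from Definition 1 by calculus and conditioning. Classical VC theory enters all three routes, and here it is applied only to i.i.d. data. The argument does use log-influences and the common marginal, both of which Theorem 1 assumes. It does not recover the results of Chen et al. under the total-variation condition, or those of Dagan et al. for unequal marginals.

## 6. Conclusion

Up to a universal factor, the centered empirical measure of a sample with a common marginal and log-coefficient at most $1/2$ is a conditional average of that of an i.i.d. sample. The sample complexity theorem for FHA with dependent unlabeled data therefore follows from the independent case by Jensen's inequality.

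## Appendix A. Proof of Theorem 1

Assume $\alpha\le1/2$ and put $D=J+J^2+J^3+\cdots$. This matrix is symmetric and nonnegative, and its row sums are at most $\alpha/(1-\alpha)\le1$.

All marginal densities of $p$ are finite and positive everywhere. Indeed, fix a point $x^\circ$. Changing one coordinate at a time shows that $p(x)$ is within constant factors of $\prod_ip(x_i,x^\circ_{-i})$, so each factor is integrable. Conditional densities below are ratios of these marginals.

We first bound the log-influences that remain when some of the data are integrated out.

**Lemma 1 (Log-influences of marginals).** *If $g$ is a marginal density of $p$ that retains the coordinates $i\ne j$, then $I_{ij}(g)\le D_{ij}$.*

*Proof.* We claim that integrating a third coordinate $k$ out of any marginal $g$ gives

$$
I_{ij}\Big(\int g\,dx_k\Big)\le I_{ij}(g)+I_{ik}(g)\,I_{kj}(g). \tag{7}
$$

Fix two values of $x_i$, two values of $x_j$, and all coordinates other than $i,j,k$. This leaves four functions $g_{00},g_{10},g_{01},g_{11}$ of $x_k$. Put

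$$
u=\ln\frac{g_{10}}{g_{00}},\qquad v=\ln\frac{g_{01}}{g_{00}},\qquad L(\theta,\eta)=\ln\int g_{00}\,e^{\theta u+\eta v}\,dx_k .
$$

By Definition 1, $u$ and $v$ take values in intervals of lengths $4I_{ik}(g)$ and $4I_{kj}(g)$, and $g_{11}\le e^{4I_{ij}(g)}g_{00}e^{u+v}$. Hence

$$
\begin{aligned}
\ln\frac{\int g_{11}\int g_{00}}{\int g_{10}\int g_{01}}
&\le4I_{ij}(g)+L(1,1)+L(0,0)-L(1,0)-L(0,1)\\
&=4I_{ij}(g)+\int_0^1\!\!\int_0^1\partial_\theta\partial_\eta L\;d\theta\,d\eta .
\end{aligned}
$$

The integrand is the covariance of $u$ and $v$ under the density proportional to $g_{00}e^{\theta u+\eta v}$. A standard deviation is at most half the length of the range. By Cauchy–Schwarz, the covariance is therefore at most $4I_{ik}(g)I_{kj}(g)$. This proves Eq. (7).

Weight each walk on $\{1,\dots,m\}$ by the product of the entries of $J$ along it. After a set $A$ of coordinates has been integrated out, the log-influence between $i$ and $j$ is at most the total weight of the walks from $i$ to $j$ whose interior vertices lie in $A$. For $A=\emptyset$ this is the definition of $J$. It passes from $A$ to $A\cup\{k\}$ by Eq. (7), whose two terms are bounded by the weights of the walks that visit $k$ never and exactly once. Finally, the total weight of all walks from $i$ to $j$ is $D_{ij}$. ∎

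Next, we verify the construction of Section 4.

**Lemma 2 (I.i.d. coupling).** *With $B=5e^4$, each $\pi_j$ in Eq. (6) is a probability measure, $\tilde X$ has law $\mu^{\otimes m}$, and Eq. (1) holds.*

*Proof.* Let $1\le j<i$. Fix the values of $X_1,\dots,X_{j-1}$, and let $r(x,y)$ be the conditional density of $(X_j,X_i)$. Lemma 1, applied to the marginal of $(X_1,\dots,X_j,X_i)$, gives

$$
e^{-4D_{ij}}\,r(x,y')\,r(x',y)\le r(x,y)\,r(x',y')\le e^{4D_{ij}}\,r(x,y')\,r(x',y).
$$

Integrating over $x',y'$ and dividing by $\int r(x,y')\,dy'$, we obtain

$$
e^{-4D_{ij}}\mu_{i|j-1}\le\mu_{i|j}\le e^{4D_{ij}}\mu_{i|j-1}. \tag{8}
$$

Iterating the upper bound from $\mu_{i|0}=\mu$ gives $\mu_{i|j}\le e^4\mu$ for all $0\le j<i$. The lower bound and $e^{-s}\ge1-s$ then give $\mu_{i|j}-\mu_{i|j-1}\ge-4e^4D_{ij}\,\mu$. By Eq. (4),

$$
\Delta_j\ge-e^4\Big(1+4\sum_{i>j}D_{ij}\Big)\mu\ge-B\mu .
$$

Since $\Delta_j$ has total mass zero, $\pi_j$ is a probability measure.

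The measure $\pi_j$ is $\mathcal F_j$-measurable, and $\mathbb E[\pi_j\mid\mathcal F_{j-1}]=\mu$ by Eq. (5). Conditioning successively on $\mathcal F_{m-1},\dots,\mathcal F_0$ gives, for measurable sets $A_1,\dots,A_m$,

$$
\Pr[\tilde X_1\in A_1,\dots,\tilde X_m\in A_m]=\mathbb E\prod_{j=1}^m\pi_j(A_j)=\prod_{j=1}^m\mu(A_j).
$$

Finally, $\mathbb E[\hat\mu_{\tilde X}\mid X]=\frac1m\sum_j\pi_j=\mu+(\hat\mu_X-\mu)/B$, again by Eq. (5). ∎

The remaining ingredients concern independent data only. The first is the one result that we quote.

**Theorem 2 (Classical i.i.d. bound).** *Let $\mathcal C$ be a class of $[0,1]$-valued functions of VC dimension $d$. Let $\tilde X\sim\mu^{\otimes m}$ and $V=\sup_{f\in\mathcal C}\big|\int f\,d(\hat\mu_{\tilde X}-\mu)\big|$. Then, for a universal constant $c$ and all $\lambda>0$,*

$$
\mathbb EV\le c\sqrt{(d+1)/m},\qquad \mathbb E\,e^{\lambda(V-\mathbb EV)}\le e^{\lambda^2/(8m)}.
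$$

For Boolean classes, the first bound is Theorem 8.3.23 of Vershynin (2018). It extends to $[0,1]$-valued classes because $f=\int_0^1\mathbf 1\{f>s\}\,ds$ and the indicators at each level $s$ form a class of VC dimension at most $d$. The second bound is McDiarmid's inequality in its exponential moment form (Boucheron et al., 2013, Section 6.1).

The second ingredient is the double sampling argument of Vapnik & Chervonenkis (1971) and Blumer et al. (1989). We prove a weighted form, which gives the constants in Eq. (3) directly.

**Lemma 3 (Labeled data).** *Fix $\mathcal G\subseteq\mathcal H$ and let $T\sim\mu^{\otimes k}$. The probability that some $h\in\mathcal G$ with $err(h)>\epsilon$ agrees with $f^*$ on $T$ is at most $\mathcal G[2k,\mu]\,(1+\epsilon)^{-k}$.*

*Proof.* Let $T'$ be an independent copy of $T$. Let $\mathcal E$ be the set of error patterns $(a,a')\in\{0,1\}^k\times\{0,1\}^k$ of members of $\mathcal G$ on $(T,T')$, and put

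$$
W=\sum_{(a,a')\in\mathcal E}\ \prod_{i=1}^k(1-a_i)(1+a_i')\ \ge0 .
$$

Exchanging each pair $T_i,T_i'$ independently with probability $1/2$ preserves the law of the data. Averaging over these exchanges replaces the $i$th factor by $1-a_ia_i'\in[0,1]$. Hence $\mathbb EW\le\mathbb E|\mathcal E|=\mathcal G[2k,\mu]$.

If $T$ admits an $h$ as in the statement, the pattern of $h$ alone gives $\mathbb E[W\mid T]\ge(1+err(h))^k\ge(1+\epsilon)^k$. Markov's inequality completes the proof. ∎

We now prove the main theorem, in the stronger form announced in Section 3.

**Theorem 1 (restated).** *Suppose that $f^*\in\mathcal H$, $\chi(f^*,\mu)=1-t$, $\alpha\le1/2$, Eq. (3) holds, and $m_{\rm u}\ge C\max\{d,\ln(2/\delta)\}/\epsilon^2$. Then, with probability at least $1-\delta$, every maximizer $\hat h$ of $\hat\chi(\cdot,X)$ over $\mathcal H_0$ has $err(\hat h)\le\epsilon$.*

*Proof.* Write $m=m_{\rm u}$, take $\tilde X$ from Lemma 2, and set

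$$
U=\sup_{h\in\mathcal H}|\hat\chi(h,X)-\chi(h,\mu)|,\qquad V=\sup_{h\in\mathcal H}|\hat\chi(h,\tilde X)-\chi(h,\mu)|.
$$

Integrating $\chi_h$ against Eq. (1) and taking the supremum gives $U\le B\,\mathbb E[V\mid X]$. For a large enough universal $C$, Theorem 2 gives $\mathbb EV\le\epsilon/(2B)$. Markov's inequality, Jensen's inequality and Theorem 2 now yield

$$
\Pr[U\ge\epsilon]\le e^{-\lambda\epsilon/B}\,\mathbb Ee^{\lambda U/B}\le e^{-\lambda\epsilon/B}\,\mathbb Ee^{\lambda V}\le\exp\Big(-\frac{\lambda\epsilon}{2B}+\frac{\lambda^2}{8m}\Big).
$$

At $\lambda=2m\epsilon/B$ the right side equals $e^{-m\epsilon^2/(2B^2)}$, which is at most $\delta/2$ once $C\ge2B^2$.

Next, apply Lemma 3 to the fixed class $\mathcal G=\mathcal H_{\mu,\chi}(t+2\epsilon)$ with $k=m_{\rm l}$. Since $\ln(1+\epsilon)\ge\epsilon/2$, Eq. (3) bounds the probability of the event in that lemma by $\mathcal G[2m_{\rm l},\mu]\,e^{-\epsilon m_{\rm l}/2}\le\delta/8$.

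Thus, with probability at least $1-\delta$, we have $U<\epsilon$ and every member of $\mathcal G\cap\mathcal H_0$ has error at most $\epsilon$. On this event, since $f^*\in\mathcal H_0$,

$$
\chi(\hat h,\mu)>\hat\chi(\hat h,X)-\epsilon\ge\hat\chi(f^*,X)-\epsilon>1-t-2\epsilon .
$$

Therefore $\hat h\in\mathcal G\cap\mathcal H_0$, and $err(\hat h)\le\epsilon$. ∎

## Appendix B. Additional Analysis

**Log-coefficients below One.** The same proof works for every $\alpha<1$. Lemma 1 and Eq. (8) are unchanged, and $D$ has row sums at most $\alpha/(1-\alpha)$. Changing the coordinates other than $i$ one at a time gives

$$
p(x)\,p(x')\le e^{4\alpha}\,p(x_i',x_{-i})\,p(x_i,x'_{-i}).
$$

Integrating over $x'$ shows that the law of $X_i$ given all the other data is at most $e^{4\alpha}\mu$. Averaging then gives $\mu_{i|j}\le e^{4\alpha}\mu$ for $j<i$. With this bound in place of $e^4\mu$, Lemma 2 holds for

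$$
B=e^{4\alpha}\Big(1+\frac{4\alpha}{1-\alpha}\Big).
$$

At $\alpha=0$ this gives $B=1$ and $\tilde X=X$. In general, $m_{\rm u}=\mathcal O\big((d+\ln(2/\delta))/((1-\alpha)^2\epsilon^2)\big)$ unlabeled data suffice. As $\alpha\to1$, this exceeds the optimal rate of Chen et al. (2026) by one factor of $1/(1-\alpha)$.
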